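\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\op}{\mathrm{o}^{+}}
\newcommand{\om}{\mathrm{o}^{-}}

\title{Small-Signal Stability Conditions of Lossless Power Systems\\
without the Susceptance Matrix:\\
Worst-Case Lower Bounds for Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishino, Onishi and Ishizaki characterized the small-signal stability of a lossless $N$-bus system of synchronous generators and grid-forming inverters by a matrix inequality of dimension $2N$.
It involves the stationary power flow, one stiffness per component, and the susceptance matrix.
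This paper determines the price of removing the susceptance matrix, that is, of certifying stability for every network that produces a given power flow.
For inequalities that, like theirs, are affine in the stiffnesses and have no auxiliary variables, the worst-case dimension of an exact condition becomes $2^{\Theta(N\log N)}$.
For an explicit flow on $2n+1$ buses, it is exactly $(2n+1)\,n!\,(n+1)!/2$.
If auxiliary variables and any constant factor of conservatism in the synchronous reactances are allowed, the worst-case dimension is still superpolynomial and the decision problem is NP-hard, even when the topology is known.
A 5-bus example illustrates the mechanism.
\end{abstract}

\noindent\textbf{Keywords:} Power systems, Small-signal stability, Linear matrix inequalities, Data informativity.

\section{Introduction}

As inverter resources spread, stability must increasingly be assessed on grids whose line parameters are poorly documented.
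Bus voltages and power injections, in contrast, can be measured directly.
A stability condition written in these variables is therefore attractive.

\citet{NOI} took a large step in this direction.
For lossless systems of two-axis generators and grid-forming inverters, they showed that inertias, dampings, time constants and transient reactances all drop out of the stability condition.
What remains is a matrix inequality of dimension $2N$, in which each component appears through one scalar computed from its synchronous reactances and its own bus variables.
We call this scalar the stiffness.
The only other model information in their condition is the susceptance matrix $B$.

This paper asks whether $B$ can be eliminated as well.
A power flow confines $B$ to a polyhedron, and the best possible condition without $B$ certifies stability exactly when all networks in the polyhedron are stable.
This is still a convex condition on the stiffnesses, so one may hope for a matrix inequality of moderate size.
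We prove the following two facts about matrix inequalities that are affine in the stiffnesses and depend arbitrarily on the power flow.
\begin{itemize}
\item[(i)] With unknown topology and no auxiliary variables, the worst-case dimension of an exact condition is $2^{\Theta(N\log N)}$.
We find the least dimension exactly for a simple transfer between two areas.
For 21 buses it exceeds $10^{15}$, whereas 42 suffices when $B$ is known.
\item[(ii)] Allow auxiliary variables, such as multipliers or Lyapunov matrices, and allow the condition to demand reactances $K$ times smaller than necessary, for any fixed $K$.
The worst-case dimension is still superpolynomial, without any complexity assumption, and the same task is NP-hard for general algorithms.
Both statements hold whether the topology is unknown or known.
The flows used here have unit voltages, at most four distinct phases and small line angles.
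\end{itemize}

We next place these facts among earlier results.
The necessary and sufficient criterion of \citet{Bacic}, which covers a broad class of droop-controlled devices, also uses the full susceptance matrix.
The decentralized condition of \citet{Niehues} is sufficient and uses the lines incident to each bus.
\citet{Rin} study, through rigidity theory, how many measurements identify the network, whereas we ask for a certificate when the network is not identified.
Requiring stability of all models consistent with the data is the informativity viewpoint of \citet{vanWaarde}.
\citet{Peng} use it to define the best certificate permitted by given information, and they study its conservatism.
Our subject is the size of such a certificate.
Robust semidefiniteness of general interval matrices is NP-hard \citep{Nemirovskii}, but for interval uncertainty of bounded rank there are small relaxations that are tight up to a constant factor in the uncertainty level \citep{BenTal}.
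Neither result covers the uncertainty left by a power flow.
We know of no earlier bound of type (i) or (ii) for power system stability.

The proofs borrow several tools.
The line-by-line elimination of phase perturbations is that of \citet{Dvijotham}; see also \citet{Bacic}.
Bounding the size of a matrix inequality by the degree of its boundary is standard \citep{Helton}.
Fact (ii) uses the encoding of exact cover by subset sums \citep{Karp} and the semidefinite rank theorem of \citet{LRS}.

Section~\ref{sec:model} describes the model and the class of conditions.
Section~\ref{sec:main} states and proves the bounds.
Section~\ref{sec:example} gives a 5-bus example, and Section~\ref{sec:conc} concludes.

\section{Power System Model}\label{sec:model}

\subsection{Transmission Network Model}

A network on $N\ge2$ buses is a list $b$ of line susceptances $b_{ij}=b_{ji}\ge0$.
Its weighted Laplacian is denoted by $\Lambda(b)=-B$.
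With $\theta_{ij}:=\theta_i-\theta_j$, a stationary power flow $\varpi=(\theta,V,P,Q)$, where $V_i>0$, satisfies
\begin{equation}\label{eq:pf}
P_i=\sum_{j\ne i}b_{ij}V_iV_j\sin\theta_{ij},\qquad
Q_i=\sum_{j\ne i}b_{ij}\bigl(V_i^2-V_iV_j\cos\theta_{ij}\bigr).
\end{equation}
Prior knowledge of the topology is described by a graph $G$ of permitted lines.
The topology is called unknown if $G$ is complete, which is assumed unless $G$ is specified.

\begin{dfn}
A network is \textbf{compatible} with $\varpi$ if it uses only permitted lines and satisfies \eqref{eq:pf}.
\end{dfn}

The compatible networks form a polyhedron.
We consider only flows that have a connected compatible network.
Convex combinations with such a network show that the connected ones are dense in the polyhedron.

\subsection{Component Models and Known Stability Condition}

As in \citet{NOI}, each bus carries a two-axis generator, a virtual synchronous generator or a frequency droop inverter, whose constant inputs are set so that $\varpi$ is an equilibrium.
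Let $X$ denote the list of synchronous reactances.
A component is nonsalient if its d-axis and q-axis synchronous reactances have a common value $X_i$.
The simplest example is the droop inverter with constant internal voltage $E_i$,
\[
D_i\dot\delta_i=\omega_0(P_{{\rm m}i}-P_i),\qquad
P_i=\frac{E_iV_i\sin(\delta_i-\theta_i)}{X_i},\qquad
Q_i=\frac{E_iV_i\cos(\delta_i-\theta_i)-V_i^2}{X_i}.
\]

\citet{NOI} associate with each component two explicit functions of $(V_i,P_i,Q_i)$ and its synchronous reactances.
One is a scalar $\gamma_i$.
The other is a $2\times2$ block whose only nonzero entry is the stiffness $\Gamma_i$.
Our lower bounds use only nonsalient components, for which
\begin{equation}\label{eq:Gamma}
\gamma_i=Q_i+\frac{V_i^2}{X_i},\qquad
\Gamma_i=\frac1{X_i}-\frac{P_i^2}{V_i^2\gamma_i}.
\end{equation}
Throughout, we consider only reactances with all $\gamma_i>0$, a requirement that does not involve $B$.
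Define
\[
F_b(\psi,r):=\sum_i\Gamma_ir_i^2+\frac{d^2}{dt^2}U_0(\theta+t\psi,V+tr)\Big|_{t=0},
\qquad
U_0:=\frac12\sum_{i<j}b_{ij}\bigl|V_ie^{\mathrm j\theta_i}-V_je^{\mathrm j\theta_j}\bigr|^2 .
\]
The matrix of this quadratic form is the $2N\times2N$ matrix of their condition.
We call $F_b$ strictly positive if it is positive except on the uniform phase shifts, i.e., except when $r=0$ and $\psi$ is constant.

\begin{prop}[{\citealp[Theorem~1]{NOI}}]\label{prop:NOI}
On a connected network $b$, the flow $\varpi$ is small-signal stable if $F_b$ is strictly positive.
It is not small-signal stable if $F_b$ takes a negative value.
\end{prop}

The remaining marginal case plays no role in this paper.

\subsection{Conditions without the Susceptance Matrix}

\begin{dfn}
The flow $\varpi$ is \textbf{robustly stable} at $X$ if $F_b$ is strictly positive for every connected compatible network $b$.
It is \textbf{possibly unstable} at $X$ if $F_b$ takes a negative value for some connected compatible network $b$.
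\end{dfn}

By density, the word ``connected'' can be dropped from the second notion.

\begin{dfn}
A \textbf{test} of dimension $m$ for $\varpi$ is an inequality
\begin{equation}\label{eq:test}
A_0+\sum_{i=1}^N\Gamma_iA_i+\sum_l\xi_lC_l\succeq0
\end{equation}
whose real symmetric $m\times m$ coefficients depend arbitrarily on $\varpi$ and $G$, but not on $X$.
It accepts $X$ if \eqref{eq:test} holds for some value of the auxiliary variables $\xi$.
For $K\ge1$, the test is \textbf{$K$-tight} if it rejects every $X$ at which $\varpi$ is possibly unstable, and accepts $X/K$ whenever $\varpi$ is robustly stable at $X$.
A $1$-tight test is called \textbf{exact}.
\end{dfn}

Several simultaneous inequalities count as one block diagonal inequality.
For known $B$, the matrix inequality of \citet{NOI} has the form \eqref{eq:test} with $m=2N$ and no auxiliary variables.
Since $\Gamma_i$ in \eqref{eq:Gamma} increases with $1/X_i$, the factor $K$ measures how much a test may ask the components to be oversized.

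\section{Main Result}\label{sec:main}

\subsection{Bounds on the Size of Stability Conditions}

Fix $\Delta\in(0,\pi/2)$ and write $c:=\cos\Delta$ and $s:=\sin\Delta$.
For $n\ge1$, let $\varpi_n$ be the flow on $2n+1$ buses with all $V_i=1$ and
\begin{equation}\label{eq:twoarea}
(\theta_i,P_i,Q_i)=
\begin{cases}
\bigl(\Delta,\ (n+1)s,\ (n+1)(1-c)\bigr)&\text{at $n$ sending buses},\\
\bigl(0,\ -ns,\ n(1-c)\bigr)&\text{at $n+1$ receiving buses}.
\end{cases}
\end{equation}
It is produced, for example, by unit lines between all sending and all receiving buses.

\begin{thm}\label{thm:exact}
Consider tests without auxiliary variables, with unknown topology.
\begin{itemize}
\item[(a)] Every flow on $N$ buses has an exact test of dimension at most $2N^{4N+1}$.
\item[(b)] For every $n\ge1$ and $\Delta\in(0,\pi/2)$, the least dimension of an exact test for $\varpi_n$ is
\[
m_n:=\frac{(2n+1)\,n!\,(n+1)!}{2}.
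\]
\item[(c)] For every $n\ge1$, there is a flow on $2n+2$ buses, with unit voltages and pairwise distinct phases, for which every exact test has dimension at least $m_n$.
\end{itemize}
In particular, the worst-case dimension on $N$ buses is $2^{\Theta(N\log N)}$.
\end{thm}

The flow $\varpi_n$ has injections of nearly equal size, and its angle is arbitrary.
Its compatible networks do not depend on $\Delta$, so observing it at many transfer levels gives no further information.
Part (c) shows that the growth is not an artifact of equal phases.

\begin{thm}\label{thm:approx}
Fix an integer $K\ge1$.
For each $k\ge3$, there are two explicit flows with unit voltages on $N=\Theta(k^3)$ buses, Flow~I with unknown topology and Flow~II with a specified topology $G$, such that each family has the following properties.
\begin{itemize}
\item[(a)] For every $q>0$ and all sufficiently large $k$, every $K$-tight test, with any number of auxiliary variables, has dimension greater than $N^q$.
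\item[(b)] Given the flow and rational nonsalient reactances $X$, it is NP-hard to distinguish robust stability at $X$ from possible instability at $X/K$.
\end{itemize}
The voltage phasors and injections are rational.
For Flow~II, all numerators and denominators in (b) are polynomially bounded in $N$, so the hardness is strong.
\end{thm}

For Flow~II, the unstable networks can be chosen to use every line of $G$.
Hence knowing exactly which lines are in service does not help.

\subsection{Reduction for Layered Power Flows}

Suppose that all $V_i=1$.
Then $Q_i\ge0$, so $\gamma_i>0$ for every nonsalient component.
A line with angle $\vartheta=\theta_{ij}$ contributes to $F_b$ its susceptance times
\[
\cos\vartheta\,(\psi_i-\psi_j)^2+2\sin\vartheta\,(\psi_i-\psi_j)(r_i+r_j)+r_i^2+r_j^2-2\cos\vartheta\,r_ir_j .
\]
For $|\vartheta|<\pi/2$, this expression equals
\begin{equation}\label{eq:line}
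\cos\vartheta\,\bigl(\psi_i-\psi_j+(r_i+r_j)\tan\vartheta\bigr)^2
+\frac{(r_i-r_j)^2}{\cos\vartheta}
-\frac{(1-\cos\vartheta)(2+\cos\vartheta)}{\cos\vartheta}\,(r_i^2+r_j^2).
\end{equation}

We call such a flow layered if $\theta_i=\ell_i\Delta$ with integer levels $\ell_i$, and permitted lines join only equal or adjacent levels.
Let $d_i^{\downarrow}$ and $d_i^{\uparrow}$ be the total susceptances from Bus $i$ to the levels below and above it.
Then \eqref{eq:pf} becomes
\[
P_i=s\,(d_i^{\downarrow}-d_i^{\uparrow}),\qquad
Q_i=(1-c)(d_i^{\downarrow}+d_i^{\uparrow}).
\]
Thus compatibility means exactly that all $d_i^{\downarrow}$ and $d_i^{\uparrow}$ take prescribed values.
We write
\[
d_i:=d_i^{\downarrow}+d_i^{\uparrow},\qquad p_i:=|d_i^{\downarrow}-d_i^{\uparrow}|.
\]

A \emph{plan} is a compatible network with no line inside a level.
The plans form a polytope, and deleting the lines inside levels turns any compatible network into a plan.
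An \emph{island} is a nonempty set $S$ of buses such that some plan has no line between $S$ and its complement.
Finally, define
\begin{equation}\label{eq:h}
h_i:=c\,\Gamma_i-(2+c)Q_i,\qquad H_b(h):=\diag(h_i)+\Lambda(b).
\end{equation}
Since $h$ is an invertible affine function of $\Gamma$, tests may equally be written in terms of $h$.

\begin{lem}\label{lem:red}
For a layered flow, the following statements hold.
\begin{itemize}
\item[(a)] If $H_b(h)\succeq0$ for all plans, the flow is not possibly unstable.
If $H_b(h)\succ0$ for all plans, it is robustly stable.
\item[(b)] If $H_b(h)\not\succeq0$ for a plan that is a tree, the flow is possibly unstable.
\item[(c)] If $\sum_{i\in S}h_i<0$ for an island $S$, the flow is possibly unstable.
\end{itemize}
\end{lem}

\begin{proof}
For a plan $b$, summing \eqref{eq:line} over the lines gives
\begin{equation}\label{eq:FH}
c\,F_b(\psi,r)=r^{\sf T}H_b(h)\,r+c^2\sum_{i<j}b_{ij}\bigl(\psi_i-\psi_j+(r_i+r_j)\tan\theta_{ij}\bigr)^2 .
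\end{equation}
A line inside a level adds $b_{ij}\{(\psi_i-\psi_j)^2+(r_i-r_j)^2\}$ to $F_b$.
This proves (a), because in the definite case $F_b=0$ forces $r=0$ and then $\psi_i=\psi_j$ on every line.
On a tree, for any $r$, we can choose $\psi$ so that all the squares in the last sum vanish.
This proves (b).
For (c), take a plan that separates $S$, and set $(\psi_i,r_i)=(-2\ell_i\tan\Delta,1)$ on $S$ and $(0,0)$ elsewhere.
Then \eqref{eq:FH} equals $\sum_{i\in S}h_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\subsubsection{Upper Bound}

The compatible networks form a polyhedron in the nonnegative orthant, defined by $2N$ equations.
A vertex is determined by its support, which has at most $2N$ lines.
Hence there are at most $N^{4N}$ vertices.

A recession direction $b\ge0$ produces zero injections.
Since $\sum_iQ_i=2U_0$, it uses only lines between buses with equal voltage phasors.
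Such lines add nonnegative terms to $F_b$.
Therefore $F_b\ge0$ holds for all compatible networks if and only if it holds at all vertices.
One block of dimension $2N$ per vertex gives an exact test, which proves (a).

\subsubsection{Worst-Case Networks}

The flow $\varpi_n$ is layered, with $p_i=d_i=n+1$ at the sending buses and $p_i=d_i=n$ at the receiving buses.
By \eqref{eq:Gamma}, as $1/X_i$ runs through $(0,\infty)$, the stiffness $\Gamma_i$ runs through $(-P_i^2/Q_i,\infty)$.
Since $P_i^2/Q_i=(1+c)d_i$, nonsalient components realize every $h$ in the open set
\[
\mathcal D:=\{h: h_i>-2d_i\ \text{for all } i\}.
\]

Order the sending buses as $u_1,\dots,u_n$ and the receiving buses as $v_0,\dots,v_n$.
The path $v_0,u_1,v_1,\dots,u_n,v_n$ with
\begin{equation}\label{eq:path}
b_{v_{i-1}u_i}=n+1-i,\qquad b_{u_iv_i}=i,\qquad i=1,\dots,n,
\end{equation}
is a plan, which we call a path plan.
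Each path plan arises from exactly two orderings, one the reverse of the other.
Hence there are $n!\,(n+1)!/2$ path plans.

We claim that, for each $r$, a path plan minimizes $r^{\sf T}\Lambda(b)r$ over all plans.
This is the classical Monge argument \citep{Hoffman}.
Order both groups by nondecreasing $r$.
Among the minimizers, take one that maximizes $\sum_{i,j}ij\,b_{u_iv_j}$.
Suppose that it uses lines $u_iv_{j'}$ and $u_{i'}v_j$ with $i<i'$ and $j<j'$.
Moving an amount $t>0$ from these lines to $u_iv_j$ and $u_{i'}v_{j'}$ changes the objective by
\[
-2t\,(r_{u_{i'}}-r_{u_i})(r_{v_{j'}}-r_{v_j})\le0
\]
and strictly increases the second sum, a contradiction.
So no such pair is used.
Hence $b_{u_1v_0}$ exhausts the smaller of the totals prescribed at its two ends.
Removing the exhausted bus and repeating gives \eqref{eq:path}, as claimed.

Now define the closed convex set
\[
\mathcal H:=\{h: H_b(h)\succeq0\ \text{for every path plan } b\}.
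\]
It contains the nonnegative orthant.
It lies in $\mathcal D$, because the diagonal entries of $H_b(h)$ are $h_i+d_i$.
By the claim, $H_b(h)\succeq0$ for all plans if $h\in\mathcal H$, and $H_b(h)\succ0$ for all plans if $h$ is interior to $\mathcal H$.
Lemma~\ref{lem:red} shows that $\varpi_n$ is robustly stable in the interior of $\mathcal H$, and possibly unstable exactly outside $\mathcal H$.
Thus the blocks $H_b(h)$ of the path plans form an exact test of dimension $m_n$.
Conversely, the solution set of any exact test without auxiliary variables is closed, so its intersection with $\mathcal D$ is $\mathcal H$.

\subsubsection{Degree of the Stability Boundary}

Let $N=2n+1$.
For a path plan $b$, consider $\chi_b:=\det H_b(h)$ as a polynomial in the variables $y_i:=h_i+d_i$.
It has degree one in each variable and contains $y_1\cdots y_N$ with coefficient one.
It has no monomial that omits exactly one variable.
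The monomial that omits exactly $y_i$ and $y_j$ has coefficient $-b_{ij}^2$.
Hence different path plans give nonproportional polynomials.

Each $\chi_b$ is irreducible.
Indeed, in a factorization into two nonconstant factors, every variable occurs in exactly one factor.
Each factor contains the product of all its variables, and therefore has no monomial that omits exactly one of them.
Then $b_{ij}=0$ whenever $y_i$ and $y_j$ belong to different factors, which contradicts the connectedness of the path.

The boundary $\partial\mathcal H$ is a semialgebraic set of dimension $N-1$, covered by the zero sets of the finitely many $\chi_b$.
At least one of them therefore meets $\partial\mathcal H$ in dimension $N-1$.
Permutations within the two groups of buses preserve $\mathcal H$ and act transitively on the path plans.
Hence this holds for every $\chi_b$.

Let $A(h)\succeq0$ be an exact test of dimension $m$, and let $\rho$ be the largest rank of $A(h)$.
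The sum $\Phi(h)$ of its principal minors of order $\rho$ is a nonzero polynomial of degree at most $m$.
If $A(h)\succeq0$ and $\Phi(h)\ne0$, then $A(h)$ has $\rho$ positive eigenvalues, and so $A\succeq0$ near $h$.
Since $\mathcal H$ lies in the open set $\mathcal D$, it follows that $\Phi$ vanishes on $\partial\mathcal H$.

The common zeros of two coprime polynomials have dimension at most $N-2$.
Therefore every $\chi_b$ divides $\Phi$, and
\[
m\ge\deg\Phi\ge N\cdot\frac{n!\,(n+1)!}{2}=m_n .
\]
This proves (b).

The argument also applies to other closed forms.
Suppose that a Boolean combination of inequalities in nonzero polynomials of $\Gamma$ holds whenever $\varpi_n$ is robustly stable, and fails whenever it is possibly unstable.
The product of these polynomials vanishes on $\partial\mathcal H$, so their degrees sum to at least $m_n$.

\subsubsection{Separation of the Phases}

Add a Bus~0 with phase $\Delta/2$, and move each other phase by at most $\epsilon$ so that all phases are distinct.
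Let $E$ consist of all pairs of a sending and a receiving bus, together with all pairs containing Bus~0.
Fix a plan $b^0$ of $\varpi_n$.
Let $\varpi^\epsilon$ be the flow produced at the new phases, with unit voltages, by the network $b^0+\sqrt\epsilon\,\mathbf 1_E$.
As $\epsilon\to0$, the injections at Bus~0 vanish and the others tend to \eqref{eq:twoarea}.

Fix $\Gamma_0=1$, and parametrize the other stiffnesses by $h$ as in \eqref{eq:h}, using the unperturbed $Q_i$.
Each $h\in\mathcal D$ is realized by nonsalient components for all small $\epsilon$.
We first show that its stability type persists if $h\notin\partial\mathcal H$.

\emph{Points of $\mathcal D\setminus\mathcal H$.}
With $z_i:=e^{\mathrm j\theta_i}$, define a real linear map on $\mathbb R^E$ by $(R_\epsilon b)_i:=\sum_jb_{ij}(z_i-z_j)$.
It determines the injections through $Q_i+\mathrm jP_i=\bar z_i(R_\epsilon b)_i$.
Its values satisfy $\sum_i(R_\epsilon b)_i=0$ and $\sum_iP_i=0$, so its rank is at most $2(2n+2)-3=4n+1$.

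At $\epsilon=0$, the columns of the $4n+1$ lines
\[
0v_0,\qquad u_i0,\quad u_iv_0,\quad v_i0,\quad v_iu_1\qquad(i=1,\dots,n)
\]
are independent.
To see this, evaluate a vanishing combination at $v_1,\dots,v_n$, then at $u_1,\dots,u_n$, then at $v_0$, and use that three distinct points of a circle are not collinear.
Thus $R_\epsilon$ has constant rank, and a bounded pseudoinverse, for small $\epsilon$.

Take a path plan $b$ for which $F_b$ has a negative value.
Since $R_0(b^0-b)=0$, we have $R_\epsilon(b^0-b)=O(\epsilon)$.
A correction of size $O(\epsilon)$ on $E$ therefore turns $b+\sqrt\epsilon\,\mathbf 1_E$ into a network compatible with $\varpi^\epsilon$, still positive on $E$.
These networks tend to $b$.
Hence $\varpi^\epsilon$ is possibly unstable for all small $\epsilon$.

\emph{Interior points of $\mathcal H$.}
Consider any network compatible with $\varpi^\epsilon$.
Active power flows from higher to lower phase.
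Summing $P$ over the buses above a given phase thus shows that $b_{ij}|\sin\theta_{ij}|\le\sum_l|P_l|$ on every line.
Consequently $b_{ij}(1-\cos\theta_{ij})=O(\epsilon)$ on lines inside a group.
On lines at Bus~0, the same quantity is at most $Q_0$, which tends to zero.
So the negative terms in \eqref{eq:line} vanish in the limit for all these lines.

By the equations for $Q_i$ and compactness, the remaining lines are within $o(1)$ of a plan of $\varpi_n$, uniformly over the compatible networks.
Since $H_b(h)$ is uniformly positive definite over the plans and $\Gamma_0=1$, \eqref{eq:line} gives
\[
F_b(\psi,r)\ge\delta\|r\|^2+\sum_{i<j}b_{ij}\cos\theta_{ij}\bigl(\psi_i-\psi_j+(r_i+r_j)\tan\theta_{ij}\bigr)^2
\]
for some $\delta>0$ and all small $\epsilon$.
Hence $\varpi^\epsilon$ is robustly stable.

\emph{Passage to the limit.}
Suppose that exact tests $A^\epsilon(h)\succeq0$ of dimension less than $m_n$ exist along a sequence $\epsilon\to0$.
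For small $\epsilon$, they accept the interior points $\mathbf 1\pm e_i/2$ of $\mathcal H$.
Thus the coefficient $A_i^\epsilon$ of $h_i$ satisfies
\[
-2A^\epsilon(\mathbf 1)\preceq A_i^\epsilon\preceq2A^\epsilon(\mathbf 1).
\]
After removing the common kernel, applying a congruence and padding with an identity block, we may assume that $A^\epsilon(\mathbf 1)=I$, $\|A_i^\epsilon\|\le2$, and the dimension is $m_n-1$.
A subsequence converges to some $A(h)$, which is positive semidefinite on the interior of $\mathcal H$, and hence on $\mathcal H$.

Suppose that $A(h)\succeq0$ at some $h\notin\mathcal H$.
Then $A\succ0$ on the open segment from $\mathbf 1$ to $h$, which contains a point of $\mathcal D\setminus\mathcal H$.
The tests $A^\epsilon$ of the subsequence would eventually accept this point, although $\varpi^\epsilon$ is possibly unstable there.
So $A$ defines $\mathcal H$, which contradicts (b).
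This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

\subsubsection{Power Flows Whose Islands Are Truth Assignments}

Introduce binary unknowns $x_1,\dots,x_k$, and a binary unknown $y_{T,a}$ for each three-element set $T\subset\{1,\dots,k\}$ and each $a\in\{0,1\}^T$.
Impose the $M=4\binom k3$ constraints
\begin{equation}\label{eq:cover}
\sum_ay_{T,a}=1,\qquad x_\alpha+\sum_{a:\,a_\alpha=0}y_{T,a}=1\quad(\alpha\in T).
\end{equation}
There is exactly one solution for each $x\in\{0,1\}^k$, in which $y_{T,a}=1$ if and only if $a=x_T$.
We regard a constraint as the set $C$ of its unknowns, so $|C|$ is 5 or 8.
Both flows are layered, and have one bus for each unknown and two buses $\op,\om$ at level~0.

\emph{Flow~I.}
Number the constraints by $\nu(C)=0,\dots,M-1$.
Place the bus of each unknown $j$ at level~1, permit all lines, and prescribe
\[
d_j^{\downarrow}=\sum_{C\ni j}10^{\nu(C)},\qquad
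d_{\op}^{\uparrow}=\sum_C10^{\nu(C)},\qquad
d_{\om}^{\uparrow}=\sum_C(|C|-1)10^{\nu(C)} .
\]
A nonempty set is an island if and only if its totals at the two levels agree.
No carries occur, because $|C|\le8$.
Hence the islands that avoid $\om$ are exactly the sets consisting of $\op$ and the unknowns equal to one in a solution of \eqref{eq:cover}.

\emph{Flow~II.}
Use the following buses and totals.
\[
\begin{array}{c|l|c|c}
\text{level}&\text{bus}&d^{\uparrow}&d^{\downarrow}\\\hline
3&\text{unknown } j&0&2\,\#\{C:j\in C\}\\
2&\text{pair }(j,C)\text{ with } j\in C&2&1\\
1&C^+\text{ for each constraint } C&1&2\\
1&C^-\text{ for each constraint } C&|C|-1&2(|C|-1)\\
0&\op&2M&0\\
0&\om&2\sum_C(|C|-1)&0
\end{array}
\]
The graph $G$ joins each pair $(j,C)$ to $j$, $C^+$ and $C^-$.
It also joins each $C^+$ to $\op$ and each $C^-$ to $\om$.
Only the lines from pairs to level~1 are undetermined, and the others are forced to be positive.
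Giving each line from $(j,C)$ to $C^+$ the susceptance $1/|C|$ yields a plan that uses all of the connected graph $G$.
Such plans are therefore dense.

Let $S$ be an island that avoids $\om$.
The forced lines imply that $S$ contains no $C^-$, that $C^+\in S$ if and only if $\op\in S$, and that $(j,C)\in S$ if and only if $j\in S$.
A pair $(j,C)$ in $S$ must give its whole unit to $C^+$.
Since $S$ is nonempty, it follows that $\op\in S$.
Then $S$ contains exactly one pair of each constraint, so its unknowns solve \eqref{eq:cover}.
Conversely, each solution gives such an island, by joining its pairs to the buses $C^+$ and all other pairs to the buses $C^-$.

Put $\Pi:=\sum_ip_i$.
Both flows have $N=\Theta(k^3)$ buses and the following properties.
\begin{itemize}
\item[(P1)] The islands that avoid $\om$ are sets $S_x$ indexed by $x\in\{0,1\}^k$.
Each contains $\op$, and contains the bus $y_{T,a}$ if and only if $a=x_T$.
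\item[(P2)] $1\le p_i\le d_i\le3p_i$ for all $i$, and $p_{\op}\ge\Pi/24$.
\item[(P3)] The vertices of the polytope of plans are integral.
\end{itemize}
For (P2), note that $\Pi\le16p_{\op}$ in Flow~I, while $\Pi=6\sum_C|C|\le48M$ and $p_{\op}=2M$ in Flow~II.
Property (P3) is the integrality of transportation problems, one for each pair of adjacent levels.

Finally, choose the angle by
\[
\tan\frac\Delta2=\frac1{200K^2\Pi N^3}.
\]
Then $c$ and $s$ are rational, $c\ge1/2$, and $s<1/(100K^2\Pi N^3)$.

\subsubsection{Reactances That Encode a Formula}

Let $\varphi$ be a 3-CNF formula in $x_1,\dots,x_k$, with three distinct variables in each clause.
Identify a clause with the pair $(T,a)$ that it forbids, and let $f_\varphi(x)$ be the number of clauses violated by $x$.
Call $\om$ and the buses $y_{T,a}$ with $(T,a)\in\varphi$ strong, and all other buses weak.
Define nonsalient reactances $X^\varphi$ by
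\[
\frac1{X_i^\varphi}=s\,w_i,\qquad
w_i=\begin{cases}6K\Pi&\text{if $i$ is strong},\\ p_i/(2K)&\text{if $i$ is weak}.\end{cases}
\]

Whenever $1/X_i=sw$, \eqref{eq:Gamma} and \eqref{eq:h} give
\[
\frac{h_i}{cs}=w-\frac{p_i^2}{w+Q_i/s}-\frac{2+c}{c}\,\frac{Q_i}{s}.
\]
Here $0\le Q_i/s\le sd_i\le3sp_i$.
For $w\ge p_i/(2K)$, we obtain
\[
\Bigl|\frac{h_i}{cs}-\Bigl(w-\frac{p_i^2}{w}\Bigr)\Bigr|\le3sp_i(4K^2+5)\le1 .
\]
Let $h$ and $h'$ denote the vectors \eqref{eq:h} at $X^\varphi$ and $X^\varphi/K$, respectively.
Substituting $w=w_i$ and $w=Kw_i$ yields
\begin{equation}\label{eq:bounds}
\begin{array}{lll}
4K\Pi\le h_i/(cs)\le7K\Pi,&\quad h_i'/(cs)\le7K^2\Pi&\quad\text{if $i$ is strong},\\[1mm]
-3Kp_i\le h_i/(cs)\le0,&\quad h_i'/(cs)\le-p_i/2&\quad\text{if $i$ is weak}.
\end{array}
\end{equation}

Put $\beta:=7csK^2\Pi$ and $\kappa:=1/(336K^2)$.
Define $g^\varphi_i$ as $1$ at strong buses, $-\kappa$ at $\op$, and $0$ elsewhere.
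By \eqref{eq:bounds}, (P1) and (P2),
\begin{equation}\label{eq:slack}
h_i'\le\beta g_i^\varphi\quad\text{for all } i,\qquad
\sum_{i\in S_x}g_i^\varphi=f_\varphi(x)-\kappa .
\end{equation}
Note that $\kappa$ does not depend on $k$.

\begin{lem}\label{lem:sat}
If $\varphi$ is satisfiable, the flow is possibly unstable at $X^\varphi/K$.
Otherwise, it is robustly stable at $X^\varphi$.
\end{lem}

\begin{proof}
If $f_\varphi(x)=0$, then \eqref{eq:slack} gives $\sum_{i\in S_x}h_i'<0$, and Lemma~\ref{lem:red}(c) applies.

Suppose that $\varphi$ is unsatisfiable.
By (P1), every island $S$ contains a strong bus.
Hence \eqref{eq:bounds} gives
\[
\sum_{i\in S}h_i\ge\eta:=csK\Pi,\qquad\sum_i|h_i|\le\lambda:=7N\eta .
\]
The choice of angle ensures that $2N\lambda^2<\eta$, and so $\lambda<1/(2N)$.

Let $b$ be a vertex of the polytope of plans, and let $S$ be one of its connected components.
Then $S$ is an island, and its lines have susceptance at least one by (P3).
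Given $r$, fix $i_0\in S$ and put $\sigma:=\max_{i\in S}|r_i-r_{i_0}|$.
By the Cauchy--Schwarz inequality along a path, the lines of $S$ contribute at least $\sigma^2/N$ to $r^{\sf T}\Lambda(b)r$.
The contribution of $S$ to $r^{\sf T}H_b(h)r$ is thus at least
\[
\eta r_{i_0}^2-2\lambda|r_{i_0}|\sigma-\lambda\sigma^2+\frac{\sigma^2}N
\ \ge\ \eta r_{i_0}^2-2\lambda|r_{i_0}|\sigma+\frac{\sigma^2}{2N}.
\]
Since $\lambda^2<\eta/(2N)$, this is positive unless $r$ vanishes on $S$.
Therefore $H_b(h)\succ0$ at every vertex, and hence for every plan.
Lemma~\ref{lem:red}(a) completes the proof.
\end{proof}

All data are computable in time polynomial in $k$, so Lemma~\ref{lem:sat} is a reduction from 3-SAT.
In Flow~II we have $\Pi=O(N)$, so all numerators and denominators are polynomially bounded.
This proves (b).

\subsubsection{Lower Bound with Auxiliary Variables}

The positive semidefinite rank of a nonnegative matrix $W$ is the least size of positive semidefinite matrices $Y_i,Z_j$ such that $W_{ij}=\operatorname{tr}(Y_iZ_j)$ for all $i,j$.
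We use the following two results.

\begin{prop}[\citealp{Grigoriev,Schoenebeck}]\label{prop:GS}
For every integer $q\ge1$, there are an unsatisfiable 3-CNF formula $\varphi_0$ in some number $k_0$ of variables, with three distinct variables per clause, and a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^{k_0}$, such that $\tilde{\mathbb E}\,1=1$, $\tilde{\mathbb E}f_{\varphi_0}=0$, and $\tilde{\mathbb E}\,g^2\ge0$ for all polynomials $g$ of degree at most $q$.
\end{prop}

\begin{prop}[{\citealp[Theorem~1.8]{LRS}}]\label{prop:LRS}
Suppose that $f:\{0,1\}^{k_0}\to[0,\infty)$ is not a sum of squares of polynomials of degree at most $q$ on the cube.
Then there is $C_f>0$ such that, for all $k\ge2k_0$, the matrix $\bigl(f(x_J)\bigr)$, indexed by the $k_0$-element sets $J\subset\{1,\dots,k\}$ and by $x\in\{0,1\}^k$, has positive semidefinite rank at least $C_f(k/\log k)^{q/2}$.
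\end{prop}

Take a $K$-tight test of dimension $m$.
Append $N$ scalar inequalities requiring each $\Gamma_i$ to be at least its value \eqref{eq:Gamma} at $1/X_i=sp_i/2$.
Let $\tilde A(\Gamma,\xi)\succeq0$ be the resulting inequality, and let $\mathcal F$ be its solution set.
Every $\Gamma$ occurring in $\mathcal F$ is realized by nonsalient components and is accepted by the test.
Hence Lemma~\ref{lem:red}(c) gives $\sum_{i\in S_x}h_i\ge0$ on $\mathcal F$ for every $x$.
By Lemma~\ref{lem:sat}, for every unsatisfiable $\varphi$, the set $\mathcal F$ contains a point with the stiffnesses of $X^\varphi/K$.
Let $Y_\varphi\succeq0$ be the value of $\tilde A$ there.

We now apply the duality argument of \citet{GPT}.
Take a point in the relative interior of $\mathcal F$.
The kernel of $\tilde A$ at this point is annihilated by $\tilde A$ throughout the affine hull of $\mathcal F$.
Restricted to this hull and to the orthogonal complement of the kernel, the inequality is strictly feasible.
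Semidefinite duality therefore provides $Z_x\succeq0$ and $\mu_x\ge0$ such that
\[
\sum_{i\in S_x}h_i=\operatorname{tr}\bigl(\tilde A(\Gamma,\xi)Z_x\bigr)+\mu_x\qquad\text{on }\mathcal F .
\]
Together with \eqref{eq:slack}, this gives, for every unsatisfiable $\varphi$ and every $x$,
\[
\beta\bigl(f_\varphi(x)-\kappa\bigr)
=\operatorname{tr}(Y_\varphi Z_x)+\mu_x+\sum_{i=1}^N\bigl(\beta g_i^\varphi-h_i'\bigr)\mathbf 1_{S_x}(i).
\]
Each term of the last sum is a nonnegative function of $\varphi$ times a nonnegative function of $x$.
Thus the matrix $\bigl(f_\varphi(x)-\kappa\bigr)$, with rows indexed by the unsatisfiable formulas, has positive semidefinite rank at most $m+2N+1$.

Fix $q$, take $\varphi_0$ from Proposition~\ref{prop:GS}, and put $f:=f_{\varphi_0}-\kappa$.
This function is nonnegative and independent of $k$.
Since $\tilde{\mathbb E}f=-\kappa<0$, it satisfies the assumption of Proposition~\ref{prop:LRS}.
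Writing $\varphi_0$ in the variables $x_J$ shows that every row of $\bigl(f(x_J)\bigr)$ is a row of the matrix above.
Therefore
\[
m+2N+1\ge C_f\,(k/\log k)^{q/2}.
\]
Since $N=O(k^3)$ and $q$ is arbitrary, (a) follows. \qed

\section{Numerical Example}\label{sec:example}

\subsection{Parameter Settings}

We take the 5-bus flow $\varpi_2$ with $c=0.8$ and $s=0.6$.
Table~\ref{tab:flow} lists the flow, the nonsalient reactances, and the values of $h_i$ from \eqref{eq:Gamma} and \eqref{eq:h}.
Buses~3, 4 and 5 can be viewed as grid-forming loads.
Bus~3 has a surplus of stiffness, while Bus~5 has a deficit.

\begin{table}[ht]
\centering
\caption{Power flow and components of the 5-bus example.}\label{tab:flow}
\begin{tabular}{lrrrrrr}
\hline
&$\theta_i$ [rad]&$V_i$ [pu]&$P_i$ [pu]&$Q_i$ [pu]&$X_i$ [pu]&$h_i$\\\hline
Buses 1, 2&0.6435&1&1.8&0.6&1/3&0\\
Bus 3&0&1&$-1.2$&0.4&1/5&8/3\\
Bus 4&0&1&$-1.2$&0.4&1/2&0\\
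Bus 5&0&1&$-1.2$&0.4&5/8&$-0.416$\\\hline
\end{tabular}
\end{table}

\subsection{Results}

There are six path plans, each with line susceptances $2,1,1,2$.
Let $X_{35}$ be the total line reactance between Buses~3 and 5.
Eliminating Buses~1, 2 and 4 from $H_b(h)$ leaves
\[
\begin{bmatrix}8/3+1/X_{35}&-1/X_{35}\\-1/X_{35}&-0.416+1/X_{35}\end{bmatrix},
\]
which is positive definite exactly when $X_{35}<1/0.416-3/8\approx2.03$.
Four paths, such as 3--1--5--2--4, have $X_{35}=1.5$ and are stable.
The other two, such as 3--1--4--2--5, have $X_{35}=3$ and are unstable.
All six have the same bus variables and components.

Which path is critical changes with the reactances, and the proof of Theorem~\ref{thm:exact} shows that an exact test must account for every one.
Table~\ref{tab:dim} shows the resulting growth.

\begin{table}[ht]
\centering
\caption{Dimensions for $\varpi_n$ without auxiliary variables.}\label{tab:dim}
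\begin{tabular}{lrrrr}
\hline
Number of buses&5&7&11&21\\\hline
Condition of \citet{NOI}, $B$ known&10&14&22&42\\
Smallest exact test, $B$ unknown&30&504&475{,}200&$\approx1.52\times10^{15}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

The dynamic parameters can be eliminated from the stability condition of this lossless model at no cost, but the susceptance matrix cannot.
Without it, the worst-case dimension of an exact matrix inequality, affine in the stiffnesses and free of auxiliary variables, grows from $2N$ to $2^{\Theta(N\log N)}$.
Auxiliary variables, a constant factor of conservatism and knowledge of the topology do not restore a polynomial bound.

These are worst-case statements, and they do not exclude small tests for particular flows.
The flows of Theorem~\ref{thm:approx} have repeated phases and line angles that shrink with $N$, and the injections of Flow~I span an exponential range.
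It remains open whether the hardness is strong for unknown topology, and how much additional data on the lines makes a polynomial-size test possible.

\end{document}
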